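# Equilibrium Wagers Are PPAD-Hard for Anonymous, Individually Rational Advantage-Aligned Mechanisms with Small Deficit

Claude

*Autonomous unpublished manuscript*

## Abstract

The advantage-aligned wagering mechanisms (WALLA) of Luo, Pennock, and Wang weight LLM predictions by wagers that the models learn from their payouts. Their worst-case deficit does not grow with the number $M$ of models. We show that learnability and a small deficit are in conflict. Under the Brier score, take any nonnegative leave-one-out baseline that is anonymous and is individually rational before the mechanism's quadratic fee. If its worst-case deficit is at most $\gamma M$, for an absolute constant $\gamma>0$, then finding equilibrium wagers is PPAD-hard, even if agents may misjudge their advantages by $\gamma$. This holds with a binary outcome and a common prior, and one reduction works for all such baselines. For the two WALLA variants, approximate Bayes–Nash equilibrium is PPAD-hard for every fixed $M\ge3$, at inverse-polynomial regret and, given the PCP theorem for PPAD, at constant regret. Each of the three conditions is needed: dropping anonymity, dropping individual rationality, or allowing deficit $M/2$ admits a mechanism in which decentralized updates converge quickly.

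## 1 Introduction

When several language models answer the same question, an aggregator must decide how much to trust each one. Luo, Pennock, and Wang [1] let the models decide by betting. Each model submits a prediction and a wager. It is paid its wager times the amount by which its score beats a baseline computed from the other reports, less a quadratic fee. Truthful prediction is a dominant strategy, and the best wager is proportional to the positive part of the model's expected advantage.

The baseline is left to the designer. The two variants in [1] weight the other reports by their wagers, which bounds the deficit independently of the number of models. It also makes each model's advantage depend on the others' wagers. Aligned weights are therefore a fixed point, which the models are meant to approach by training their wager policies simultaneously.

Can the equilibrium characterization of [1] be improved to a guarantee that training finds this fixed point, perhaps with a better baseline?

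**Our contribution.** For binary questions under the Brier score, we prove three results.

1. *A lower bound for the family* (Theorem 3.3). Finding approximately aligned wagers is PPAD-hard for every nonnegative, anonymous, individually rational baseline with deficit at most $\gamma M$. No continuity or functional form is assumed.
2. *Three agents suffice for WALLA* (Theorem 3.4). Approximate equilibrium is PPAD-hard for both variants and every fixed $M\ge3$. With two agents it is trivial.
3. *Matching constructions* (Theorem 4.1). Any two of anonymity, individual rationality, and constant deficit are compatible with fast decentralized convergence.

Thus, unless PPAD has polynomial-time algorithms, the least deficit of a tractable anonymous, individually rational mechanism in this family is $\Theta(M)$.

The main difficulty is that the reduction does not know the baseline. We show that a small deficit bounds the baseline from below, while individual rationality bounds it from above. When many agents place small wagers on nearby predictions, the two bounds nearly meet. Every such mechanism then behaves like a weighted average of scores, and we build a circuit in that regime.

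### 1.1 Related Work

**Wagering mechanisms.** The closest work is [1], which characterizes equilibrium wagers and studies learning experimentally. It builds on weighted-score mechanisms [2] and no-arbitrage mechanisms [3]. Lambert et al. [2] characterize weighted scores using axioms that include exact budget balance, normality, and sybilproofness. Our Lemma 3.5 is an approximate counterpart that uses none of these three. Our argument that commonly informed agents wager little is a quantitative use of the no-trade idea of Milgrom and Stokey [4].

**Complexity of equilibria.** PPAD-hardness is known for general Bayesian games [5] and for particular mechanisms, such as first-price auctions with subjective priors [6]. Anunrojwong et al. [7] give algorithms for certain sequential prediction markets. Here the payout rule is fixed but known only through axioms, and the reduction controls only a common prior. We reduce from Pure-Circuit [8], through equations of the kind that Papadimitriou and Peng [9] studied in directed public goods games. The hardness of those equations is routine. The new step is to realize them in every mechanism of the class at once.

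## 2 Preliminaries

This section recalls the mechanism family, its properties, and the complexity results we use.

**Scoring rule and payouts.** There are $M\ge2$ agents and an outcome $y\in\{0,1\}$. The Brier score of a prediction $p\in[0,1]$ is $s(p,y)=1-(p-y)^2$. With $G(q)=1-q(1-q)$,

$$\mathbb E_{Y\sim q}\,s(p,Y)=G(q)-(p-q)^2.$$

**Definition 2.1 (Advantage-Aligned Mechanism [1]).** Agent $i$ reports a prediction $p_i$ and a wager $w_i\ge0$, and receives

$$\pi_i=w_i\big(s(p_i,y)-b_{-i}(y)-w_i/2\big).$$

The *baseline* $b_{-i}(y)$ is a measurable function of $y$ and the other agents' reports. We assume throughout that $b_{-i}\ge0$, so it is never below the worst possible score.

These constants are the ones used in the experiments of [1]. Other scalings of the score and fee amount to a change of units.

In WALLA I, the baseline is the wager-weighted average of the others' scores. In WALLA II, it is the score of their wager-weighted average prediction. Both formulas are undefined when all other wagers vanish, and we use equal weights in that case.

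**Definition 2.2 (Properties).**

- A mechanism is *anonymous* if every $b_{-i}(y)$ is the same function of $y$ and the multiset of other reports.
- It is *individually rational* (IR) if $\mathbb E_{Y\sim q}\,b_{-i}(Y)\le G(q)$ for every $i$, every $q\in[0,1]$, and all fixed reports of the others.
- Its *deficit* $D$ is the supremum of $\sum_i\pi_i$ over reports and outcomes.

Our IR condition is the usual one for wagering [2], applied to the payout before the fee. It is stronger than the option of wagering zero. Taking $q=y$ shows that an IR baseline lies in $[0,1]$. Both WALLA variants are anonymous and IR, and have $D\le1/2$ by [1].

**Pure-Circuit.** An instance has nodes and gates, with each node the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ satisfying these constraints:

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
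- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.

This problem is PPAD-hard even when each node is the input of at most one gate [8, Corollary 2.3].

By *PCP for PPAD* we mean the statement that it remains hard when some fixed positive fraction of the gates may fail. This is equivalent to the conjecture of [10], by [11, Theorem 2.2], and a recent preprint proves that conjecture [12]. The choice among the usual gate sets is immaterial, since they simulate one another with constant-size gadgets. We mark each claim that uses this statement.

## 3 Limits of Learning Advantage-Aligned Wagers

Sections 3.1 and 3.2 define the problem and state the lower bounds. Section 3.3 pins down the unknown baseline. Sections 3.4 and 3.5 give the reduction and its analysis.

### 3.1 Information Model and Approximate Equilibria

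The mechanism and $M$ are fixed. The input is a common prior on $(S_1,\dots,S_M,Y)$, given as a finite table of rational probabilities. Let $N$ be the number of distinct signals.

On signal $\tau$, agent $i$ makes her dominant prediction $p_{i,\tau}=\Pr(Y=1\mid S_i=\tau)$. Her *policy* specifies a finitely supported distribution of wagers for each signal. Agents randomize independently. Her *advantage* is

$$A_{i,\tau}=G(p_{i,\tau})-\mathbb E[b_{-i}(Y)\mid S_i=\tau].$$

At advantage $A$, a wager $w$ earns $wA-w^2/2$ in expectation. The best response is $A^+=\max(A,0)$, and $w$ earns at least $(w-A^+)^2/2$ less.

**Definition 3.1 (Approximate Equilibrium).** A wager $w$ at advantage $A$ is *$\varepsilon$-aligned* if $(A-\varepsilon)^+\le w\le(A+\varepsilon)^+$. It is *$\varepsilon$-close* if $|w-A^+|\le\varepsilon$.

A policy profile is *$(\varepsilon,\eta)$-aligned* if each agent's wager is $\varepsilon$-aligned with probability at least $1-\eta$, over her signal and randomization. It is an *$\eta$-BNE* if no agent can raise her ex ante expected payout by more than $\eta$.

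An aligned wager is thus a best response to an estimate of the advantage with error at most $\varepsilon$. In an $\eta$-BNE, each agent is within $\eta$ of optimizing the expected-payout objective of [1].

**Proposition 3.2 (Existence).** For every IR mechanism, prior, and $\varepsilon>0$, an $(\varepsilon,0)$-aligned profile exists. Every such profile is an $(\varepsilon^2/2)$-BNE.

*Proof.* See Appendix A.1. ∎

### 3.2 Hardness of Equilibrium Wagers

**Theorem 3.3 (Small Deficit Implies Hardness).** There is an absolute constant $\gamma>0$, and for each $M$ a constant $\eta>0$, such that the following holds for every anonymous IR mechanism with $D\le\gamma M$.

1. Finding a $(\gamma,\eta/N)$-aligned profile is PPAD-hard.
2. Given PCP for PPAD, finding a $(\gamma,\eta)$-aligned profile is PPAD-hard.

Both statements hold for priors that are symmetric in the agents.

**Theorem 3.4 (Hardness for WALLA).** For WALLA I and II and every $M\ge3$, there is $\eta>0$ such that finding an $(\eta/N)$-BNE is PPAD-hard. Given PCP for PPAD, so is finding an $\eta$-BNE.

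We note three points. *First*, if the baseline is polynomial-time computable, training can be simulated from the prior. A polynomial-time training procedure that reliably returned these profiles, centralized or not, would give randomized polynomial-time algorithms for PPAD. *Second*, for a uniformly continuous baseline, Theorem 3.3 also holds for approximate BNE, with $\eta$ depending on the baseline (Appendix A.3). *Third*, Theorem 3.4 is tight in $M$. With two agents, the baseline is the other agent's score whatever she wagers.

### 3.3 A Small Deficit Forces Weighted Scores

**Lemma 3.5 (Baseline Rigidity).** Consider an anonymous IR mechanism with deficit $D$. Let the reports $(p_i,w_i)$ be random and independent across agents, with $w_i\le2$ and $|p_i-3/4|\le\theta$. Let $R$ contain all but $k$ agents. Suppose that each agent in $R$ wagers at most $\hat w$ and reports $(3/4,0)$ with probability at least $1-\rho$. Assume $W=\sum_{i\in R}\mathbb E w_i>0$, and put

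$$\bar s(y)=\frac1W\sum_{i\in R}\mathbb E[w_i\,s(p_i,y)],\qquad \xi=\rho+\frac{\hat w}2+\frac{D+4k}{W}.$$

Then $|\mathbb E\,b_{-j}(y)-\bar s(y)|\le4\theta^2+3\xi$ for every $j\in R$ and both outcomes $y$.

*Proof.* Write $\beta_i(y)=\mathbb E\,b_{-i}(y)$. The reports of any $i,j\in R$ are within total variation distance $\rho$. The multisets defining their baselines differ only by exchanging these two reports. Hence anonymity gives $|\beta_i(y)-\beta_j(y)|\le\rho$.

Each agent outside $R$ receives at least $-4$, and each $w_i$ is independent of $b_{-i}(y)$. Taking expectations in the deficit bound, for either fixed $y$, gives

$$D+4k\ \ge\ \sum_{i\in R}\mathbb E\big[w_i\big(s(p_i,y)-\beta_i(y)-w_i/2\big)\big]\ \ge\ W\big(\bar s(y)-\beta_j(y)-\rho-\hat w/2\big).$$

So $d_y:=\beta_j(y)-\bar s(y)\ge-\xi$ for both $y$.

Under belief $3/4$, the expectation of $\bar s$ is at least $G(3/4)-\theta^2$. By IR, that of $\beta_j$ is at most $G(3/4)$. Thus $\frac34d_1+\frac14d_0\le\theta^2$. Combined with the lower bounds, this gives $d_0,d_1\le4\theta^2+3\xi$. ∎

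### 3.4 Encoding a Circuit in a Common Prior

A *network* is a digraph $(V,E)$ on $n$ nodes with in- and out-degrees at most $2$. Each node has a bias $c_v\in\{1,2,3\}$ and a color $\chi(v)\in\{-1,0,1\}$, and adjacent nodes have different colors. A vector $x\in\mathbb R_{\ge0}^V$ *satisfies* $v$ if the equation

$$x_v=\Big(c_v-4\sum_{(u,v)\in E}x_u\Big)^+\tag{1}$$

holds up to error $1/10$.

**Lemma 3.6 (Networks Are Hard).** Satisfying all nodes is PPAD-hard. Given PCP for PPAD, so is satisfying all but $\alpha n$ nodes, for some constant $\alpha>0$.

*Proof.* See Appendix A.2. ∎

Fix a sufficiently small absolute rational constant $\delta>0$, and set

$$t=\delta^6,\qquad\varepsilon=\delta^{23},\qquad\gamma=\delta^{46}.$$

Constants hidden in $O(\cdot)$ are independent of $\delta$, $M$, the network, and the mechanism.

We build a *crowd prior* for Theorem 3.3 and a *trio prior* for Theorem 3.4. In both, the wager on signal $v$ will be about $tx_v$. We specify unnormalized masses and normalize at the end. The *foreground signals* have the following targets.

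| Signal $\tau$ | Posterior $p_\tau$ | Level $\ell_\tau$ | Mass $Z_\tau$ per agent |
|---|---|---|---|
| node $v\in V$ | $3/4+\chi(v)\delta^3$ | $c_vt$ | $1$ |
| anchor of color $\chi$ | $3/4+\chi\delta^3$ | $t$ (crowd), $\delta^4$ (trio) | $n\delta^{-30}$ |
| idle | $3/4$ | $-t$ | $n\delta^{-30}$ |

There are also three *background signals* $z\in\{0,\frac12,1\}$ and a dummy signal $*$. Thus $N=n+8$.

**Scenes.** These states carry the influence along edges. For $e=(u,v)$, let $y_e=1$ if $p_u>p_v$, and $y_e=0$ otherwise. Define

$$r_e=s(p_v,y_e),\qquad\Delta_e=s(p_u,y_e)-r_e,\qquad m_e=4\delta^4/\Delta_e.$$

Since $\Delta_e=(p_u-p_v)(2y_e-p_u-p_v)$, we have

$$\delta^3/3\le\Delta_e\le4\delta^3,\qquad m_e\le12\delta,\qquad m_e\delta^2\Delta_e=4t.\tag{2}$$

Scene $e$ has outcome $y_e$. Its anchor is the one of color $\chi(v)$, which predicts $p_v$.

- *Crowd.* The scene has mass $m_e\delta^{-7}$. Each agent independently sees $u$ with probability $\delta^8$, sees $v$ with probability $\delta^7$, and sees the anchor with probability $\delta^6-\delta^7-\delta^8$. Otherwise she is idle.
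- *Trio.* The scene has mass $m_e$. Identify three agents with the three colors. Agent $\chi(u)$ sees $u$, agent $\chi(v)$ sees $v$, and the third sees the anchor. Any other agents are idle.

Let $f_{i,\tau,e}Z_\tau$ be the mass of $\{S_i=\tau\}$ in scene $e$, and let $f_{i,\tau}=\sum_ef_{i,\tau,e}$. For nodes, $f_{i,\tau}=O(\delta)$. For anchors and the idle signal, $f_{i,\tau}\le\varepsilon$, because the scenes have total mass at most $24n\delta^{-6}$.

**Home states.** These set the posteriors and levels. For every agent $i$ and foreground signal $\tau$, add mass $(1-f_{i,\tau})Z_\tau$ on which $i$ sees $\tau$ and $Y=1$ with probability $\phi$. With probability $\iota$, independently of $Y$, all other agents see the background signal $z=Y$. Otherwise they all see $z=\frac12$. Choose $\phi$ and $\iota$ by

$$(1-f_{i,\tau})\phi+\sum_ef_{i,\tau,e}\,y_e=p_\tau,$$

$$(1-f_{i,\tau})\frac{3+\iota}4+\sum_ef_{i,\tau,e}\,r_e=G(p_\tau)-\ell_\tau.\tag{3}$$

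As $G(3/4)=13/16$, we get $\phi=3/4+O(\delta)$ and $\iota=1/4+O(\delta)$. Both are valid probabilities.

**Mirror and calm states.** For each home state with background $\frac12$, add a *mirror state* of equal mass in which the outcome is flipped and $i$ sees $*$ instead of $\tau$. Let $L$ be the total mass so far. For each $z$, add a *calm state* of mass $L/\varepsilon$ in which everyone sees $z$ and $Y\sim\mathrm{Bernoulli}(z)$.

Every foreground signal now has its target posterior, and background signal $z$ has posterior $z$. For fixed $M$, the table is computable in polynomial time. Its total mass is at most $Kn$, where $K$ depends only on $M$. The crowd prior is symmetric in the agents.

**Advantages.** Fix a policy profile. Let $\beta_{i,e}$ be agent $i$'s expected baseline in scene $e$. Signals are independent within a scene, so conditioning on her own signal does not change it.

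Let $\beta_i^z(y)$ be her expected baseline at outcome $y$ when all others see $z$. Let $H_i$ be the largest value of $|\beta_i^z(y)-s(z,y)|$ over $y\in\{0,1\}$ and $z\in\{\frac12,y\}$. Since $s(\frac12,y)=\frac34$ and $s(y,y)=1$, equation (3) gives, for every foreground signal,

$$\Big|A_{i,\tau}-\ell_\tau+\sum_ef_{i,\tau,e}(\beta_{i,e}-r_e)\Big|\le H_i.\tag{4}$$

**Decoding.** Write $w_{i,\tau}$ for agent $i$'s random wager on $\tau$. In the crowd prior, let $x_v$ be the average over all agents of $\mathbb E\min(w_{i,v},2)/t$. In the trio prior, use this quantity for agent $\chi(v)$ alone.

### 3.5 Analysis of the Reduction

We allow arbitrary wagers on a set $B$ of nodes and show that the damage is local.

**Proposition 3.7 (Wagers Solve the Network).** Let $B\subseteq V$, and suppose one of the following.

- (a) The prior is the crowd prior, the mechanism is anonymous and IR with $D\le\gamma M$, and all wagers on signals outside $B\cup\{*\}$ are $\varepsilon$-aligned.
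- (b) The prior is the trio prior, the mechanism is WALLA I or II, and all wagers on signals outside $B\cup\{*\}$ are $(\varepsilon/M)$-close.

Then (1) holds up to error $O(\delta)$ at every node at undirected distance at least $9$ from $B$.

*Proof of (a).* All aligned wagers are at most $2$, since advantages are at most $1$.

*Step 1: most agents have almost no advantage in calm states.* Let

$$a_{i,z}=G(z)-\mathbb E_{Y\sim z}\,\beta_i^z(Y).$$

By IR, $a_{i,z}\ge0$. Given signal $z$, the state is calm with probability at least $1-\varepsilon$, so $|A_{i,z}-a_{i,z}|\le\varepsilon$. Hence $|w_{i,z}-a_{i,z}|\le2\varepsilon$. Agent $i$'s expected payout in calm state $z$ is therefore

$$\tfrac12a_{i,z}^2-\tfrac12\mathbb E(w_{i,z}-a_{i,z})^2\ \ge\ \tfrac12a_{i,z}^2-2\varepsilon^2.$$

These payouts sum to at most $D$, so $\sum_ia_{i,z}^2\le2D+4\varepsilon^2M\le6\delta^{46}M$.

Call $i$ *regular* if $a_{i,z}\le\delta^{14}$ for all three $z$. The number of irregular agents is $k\le18\delta^{18}M$.

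*Step 2: regular agents face the intended home baselines.* Let $i$ be regular. For $z\in\{0,1\}$, we have $|\beta_i^z(z)-1|=a_{i,z}\le\delta^{14}$.

For $z=\frac12$, put $d_y=\beta_i^{1/2}(y)-\frac34$. Then $-\delta^{14}\le(d_0+d_1)/2\le0$. Applying IR at $q=\frac12\pm\delta^7$ gives

$$(d_0+d_1)/2\pm\delta^7(d_1-d_0)\le\delta^{14}.$$

Thus $|d_1-d_0|\le2\delta^7$, and $H_i\le2\delta^7$.

By (4), a regular agent's idle advantage is $-t+O(\delta^7)<-\varepsilon$, so she wagers exactly zero when idle. On an anchor she wagers $t(1+O(\delta))$.

*Step 3: baselines in a scene.* Let $\bar x_\tau$ be the average of $\mathbb Ew_{i,\tau}/t$ over regular agents. For $d\ge1$, let $\hat w_d$ be the largest wager of a regular agent on an anchor or on a node at distance at least $d$ from $B$.

Consider $e=(u,v)$ with both ends at distance at least $d$ from $B$. Apply Lemma 3.5 to the reports in scene $e$, with $R$ the regular agents, $\theta=\delta^3$, and $\rho=\delta^6$. The anchors alone give

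$$W\ge(M/2)(\delta^6/2)(t/2)=\delta^{12}M/8.$$

So $(D+4k)/W=O(\delta^6)$. Regular agents place positive wagers only on the predictions $p_u$ and $p_v$. Hence, for regular $i$,

$$\beta_{i,e}-r_e=\lambda_e\Delta_e+O(\hat w_d+t),\qquad \lambda_e=\frac{\delta^2\bar x_u}{\delta^2\bar x_u+\delta\bar x_v+(1-\delta-\delta^2)\bar x_{\rm anchor}}.\tag{5}$$

*Step 4: wagers far from $B$ are small.* Take a node at distance at least $d+1$ from $B$. Equation (5) applies to each of its at most four edges, and $\lambda_e\Delta_e\ge0$. By (4), its advantage for a regular agent is at most $3t+O(\delta)(\hat w_d+t)$. Therefore

$$\hat w_{d+1}\le3t+O(\delta)(\hat w_d+t).$$

Starting from $\hat w_1\le2$, seven iterations give $\hat w_8\le3t+O(\delta^7)\le4t$.

*Step 5: influence is one-directional.* Suppose both ends of $e=(u,v)$ are at distance at least $8$ from $B$. Then $\bar x_u,\bar x_v\le4$, while $\bar x_{\rm anchor}=1+O(\delta)$. Thus $\lambda_e=\delta^2\bar x_u+O(\delta^3)$. By (2) and (5),

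$$m_e(\beta_{i,e}-r_e)=4t\bar x_u+O(\delta^7).$$

This is the term that $e$ contributes to (4) for signal $v$, since $f_{i,v,e}=m_e$. For signal $u$ we have $f_{i,u,e}=\delta m_e$, so the contribution is only $O(\delta^7)$.

Consequently, for regular $i$ and $v$ at distance at least $9$ from $B$,

$$A_{i,v}=t\Big(c_v-4\sum_{(u,v)\in E}\bar x_u\Big)+O(\delta^7).\tag{6}$$

Take positive parts, divide by $t$, and average over regular agents. This gives (1) for $\bar x$ up to $O(\delta)$. Outside $B$, including the irregular agents changes each coordinate by $O(k/(Mt))=O(\delta^{12})$. ∎

*Proof of (b).* When all other agents predict $z$, both WALLA baselines equal $s(z,y)$. Hence $H_i=0$. By (4), an anchor wagers $\delta^4+O(\varepsilon)$, and the idle agents in a scene together wager at most $\varepsilon$.

The two baselines differ by the weighted variance of the others' predictions, which is at most $\delta^6$ in a scene. Consider scene $e=(u,v)$. Apart from the idle wagers, agent $\chi(u)$ faces only the prediction $p_v$. Whatever the wagers on nodes, both variants therefore satisfy

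$$\beta_{\chi(u),e}=r_e+O(\delta^6),\qquad \beta_{\chi(v),e}=r_e+\mathbb E[\lambda]\Delta_e+O(\delta^6).$$

Here $\lambda\ge0$ is agent $\chi(u)$'s share of the wagers faced by agent $\chi(v)$.

By (4), $A_{\chi(v),v}\le3t+O(\delta^7)$ for every node $v$. So $w_{\chi(u),u}\le4t$ whenever $u\notin B$, and then

$$\mathbb E[\lambda]=\mathbb E\left[\frac{w_{\chi(u),u}}{w_{\chi(u),u}+\delta^4+O(\varepsilon)}\right]=\delta^2x_u+O(\delta^4).$$

Substituting into (4) and using (2) gives (6), with $i=\chi(v)$ and $x$ in place of $\bar x$. Taking positive parts and dividing by $t$ finishes the proof. ∎

*Proof of Theorems 3.3 and 3.4.* Given a network, build the crowd or trio prior, respectively. Call a wager *faulty* if it is not $(\varepsilon/2)$-aligned in the first case, or not $(\varepsilon/(2M))$-close in the second.

Let $\zeta$ bound each agent's probability of a faulty wager. In a $(\gamma,r)$-aligned profile we may take $\zeta=r$, because $\gamma\le\varepsilon/2$. In an $r$-BNE each agent has $\mathbb E(w-A^+)^2\le2r$, so we may take $\zeta=8M^2r/\varepsilon^2$.

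Put $\kappa=\varepsilon/(2M^2)$, and take $r$ small enough that $K\zeta\le\kappa$. Let $B$ be the set of nodes on which some agent's wager is faulty with probability above $\kappa$. Each agent sees each node with probability at least $1/(Kn)$, so

$$|B|\le MKn\zeta/\kappa.\tag{7}$$

Anchor, idle, and background signals each have probability at least $1/K$. On these signals the fault probability is at most $K\zeta\le\kappa$.

For the analysis, replace each faulty wager on a signal outside $B\cup\{*\}$ by $A_{i,\tau}^+$. This moves each wager distribution by at most $\kappa$ in total variation. Baselines lie in $[0,1]$, so each advantage moves by at most $M\kappa=\varepsilon/(2M)$. The new profile meets the hypotheses of Proposition 3.7, and each decoded coordinate has moved by at most $2\kappa/t=O(\delta)$.

The vector decoded from the original profile therefore satisfies (1) up to $O(\delta)\le1/10$, except at the at most $4^9|B|$ nodes within distance $8$ of $B$.

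Choose $\eta$ sufficiently small in terms of $M$. If $r=\eta/N$, then (7) gives $B=\emptyset$. If $r=\eta$, it gives $4^9|B|\le\alpha n$. Lemma 3.6 completes both proofs. ∎

## 4 Three Tractable Variants of the Baseline

We now show that none of the three conditions in Theorem 3.3 can be dropped. Define:

- the *equal-weight baseline* $b^{\rm eq}_{-i}(y)=s\big(\frac1{M-1}\sum_{j\ne i}p_j,\,y\big)$;
- the *sequential baseline* $b^{\rm seq}_{-i}(y)=s(q_{i-1},y)$, where $q_0=\frac12$ and $q_i=q_{i-1}+\min(w_i,1)(p_i-q_{i-1})$;
- the *congestion baseline* $b^{\rm con}_{-i}(y)=b^{\rm eq}_{-i}(y)+\frac12\sum_{j\ne i}w_j$.

The second adapts Hanson's market scoring rule [13] to sealed reports. The third borrows the potential-game structure of Cournot competition [14]. All three fit Definition 2.1, so they retain truthful prediction and advantage–wager alignment.

**Theorem 4.1 (Tightness).** For every prior, each of these mechanisms has unique equilibrium wagers. For any $\varepsilon\in(0,1)$, simultaneous updates in which each agent uses only her own wagers and expected advantages reach an $(\varepsilon,0)$-aligned profile within the number of rounds below. Here $\mu$ is the least positive probability of a signal.

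| Baseline | Anonymous | IR | Deficit at most | Rounds |
|---|---|---|---|---|
| equal-weight | yes | yes | $M/2$ | $1$ |
| sequential | no | yes | $1/4$ | $M$ |
| congestion | yes | no | $1/2$ | $O\big(M\log\frac{M}{\varepsilon\mu}\big)$ |

*Proof.* The first two baselines are scores of predictions, so they are IR.

*Equal-weight.* Each payout is at most $w_i-w_i^2/2\le1/2$. Advantages do not depend on wagers, so one round of best responses gives the equilibrium.

*Sequential.* Agent $i$'s advantage depends only on agents $1,\dots,i-1$. By induction, her best response is uniquely determined and final after round $i$.

For the deficit, put $a=s(p_i,y)-s(q_{i-1},y)\le1$. The function $wa-w^2/2$ is nonincreasing for $w\ge1$. Together with concavity of the score, this gives

$$\pi_i\le\min(w_i,1)\,a\le s(q_i,y)-s(q_{i-1},y).$$

The sum telescopes to at most $1-3/4$.

*Congestion.* With $W=\sum_iw_i$, the total payout is at most $W-W^2/2\le1/2$.

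Best responses are unique, so equilibrium policies are deterministic. Give deterministic profiles the inner product $\langle w,w'\rangle=\sum_i\mathbb E[w_iw_i']$. Then $w-A(w)=Tw-g$, where $g$ does not depend on $w$ and

$$(Tw)_i=\tfrac12w_i+\tfrac12\mathbb E[W\mid S_i].$$

Since $\langle w',Tw\rangle=\frac12\langle w',w\rangle+\frac12\mathbb E[W'W]$, the operator $T$ is self-adjoint with spectrum in $[\frac12,\frac{M+1}2]$. Therefore the update

$$w\leftarrow\Big(w+\tfrac2{M+1}\big(A(w)-w\big)\Big)^+$$

contracts by a factor $1-\frac1{M+1}$. Its unique fixed point is the unique solution of $w=A(w)^+$, which has norm at most $\sqrt M$.

Starting from zero, the stated number of rounds brings every wager within $\varepsilon/M^2$ of equilibrium. The map $A$ is $(M/2)$-Lipschitz in the maximum norm. One final round of exact best responses thus changes each advantage by at most $\varepsilon$, and gives an $(\varepsilon,0)$-aligned profile. ∎

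## 5 Conclusion

Under the Brier score, no nonnegative baseline combines anonymity, individual rationality, a sublinear deficit, and efficiently computable aligned wagers, unless PPAD has polynomial-time algorithms. Any three of the four properties can be obtained together.

The lower bounds concern worst-case priors and the final policies produced by training. They do not address time-averaged play. The constant $\gamma$ is very small, so Theorem 3.3 applies only to large pools, while Theorem 3.4 covers WALLA at the pool sizes tested in [1]. We have not compared the accuracy of the pooled forecasts under the three tractable baselines.

## References

[1] Y. Luo, D. M. Pennock, and X. Wang. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389, 2026.

[2] N. S. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. M. Reeves, Y. Shoham, and D. M. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 2015.

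[3] Y. Chen, N. R. Devanur, D. M. Pennock, and J. Wortman Vaughan. Removing arbitrage from wagering mechanisms. *EC*, 2014.

[4] P. Milgrom and N. Stokey. Information, trade and common knowledge. *Journal of Economic Theory*, 1982.

[5] A. Rubinstein. Inapproximability of Nash equilibrium. *SIAM Journal on Computing*, 2018.

[6] A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos, and D. Poças. On the complexity of equilibrium computation in first-price auctions. *EC*, 2021.

[7] J. Anunrojwong, Y. Chen, B. Waggoner, and H. Xu. Computing equilibria of prediction markets via persuasion. arXiv:2009.03607.

[8] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[9] C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.

[10] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? *ITCS*, 2016.

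[11] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

[12] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, September 2026.

[13] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

[14] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

## A Deferred Content from Section 3

### A.1 Proof of Existence (Proposition 3.2)

Take a vector $a$ with one coordinate $a_{i,\tau}\in[-1,1]$ for each agent and signal. On $\tau$, let agent $i$ randomize between the multiples of $\varepsilon$ adjacent to $a_{i,\tau}^+$, with mean $a_{i,\tau}^+$. The probabilities are continuous in $a$, and only finitely many wagers occur. The resulting advantages therefore define a continuous map of the cube into itself, even if the baseline is discontinuous.

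At a Brouwer fixed point, the wager is zero when $A\le0$, and otherwise is nonnegative and within $\varepsilon$ of $A$. So the profile is $(\varepsilon,0)$-aligned.

For the second claim, write an aligned wager as $w=(A+e)^+$ with $|e|\le\varepsilon$. If $A\ge0$, its loss against the best response is $(w-A)^2/2\le\varepsilon^2/2$. If $A<0$, the loss is zero when $w=0$, and otherwise equals $(e^2-A^2)/2\le\varepsilon^2/2$. ∎

### A.2 Proof of Network Hardness (Lemma 3.6)

Take a Pure-Circuit instance in which each node feeds at most one gate. Give each original node color $0$ and bias $2$. Read $x_v\le0.1$ as $0$, read $x_v\ge1$ as $1$, and read other values as $\bot$.

A satisfied node of bias $2$ acts as a NOT or NOR of its in-neighbors. If all read $0$, its value is at least $2-0.8-0.1>1$. If one reads $1$, its value is at most $0.1$.

*NOT and NOR.* For each input $u$ of a gate with output $v$, add a path $u\to h\to h'\to v$. Give $h,h'$ bias $2$ and colors $1,-1$. Then $h'$ copies $u$ whenever $u$ reads $0$ or $1$, so $v$ obeys the gate.

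*PURIFY.* For input $u$ and outputs $v,v'$, add paths $u\to h\to v$ and $u\to h'\to v'$. Give both new nodes color $1$, with $c_h=1$ and $c_{h'}=3$.

- If $x_u\le0.1$, then $x_h,x_{h'}\ge0.5$, and both outputs read $0$.
- If $x_u\ge1$, then $x_h,x_{h'}\le0.1$, and both outputs read $1$.
- In general, $x_u\ge0.5$ gives $x_h\le0.1$, so $v$ reads $1$. Likewise $x_u\le0.5$ gives $x_{h'}\ge0.9$, so $v'$ reads $0$.

The degrees and colors are as required. Assign to each gate its outputs and new nodes. This partitions the network into sets of at most five nodes, and a gate holds if all its nodes are satisfied. An $\alpha$ fraction of unsatisfied nodes thus violates at most a $5\alpha$ fraction of gates, which proves both claims. ∎

### A.3 Approximate BNE for Uniformly Continuous Baselines

Let the mechanism satisfy the hypotheses of Theorem 3.3 and have a uniformly continuous baseline. Choose $\varepsilon'\in(0,\gamma]$ such that moving every wager by at most $\varepsilon'$ moves the baseline by at most $\gamma$.

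In an $r$-BNE, each agent's wager is $\varepsilon'$-close except with probability at most $2r/\varepsilon'^2$. Replace every such close wager by $A_{i,\tau}^+$. Advantages move by at most $\gamma$, so the new profile is $(\gamma,2r/\varepsilon'^2)$-aligned. Each decoded coordinate moves by at most $\varepsilon'/t=O(\delta)$.

The proof of Theorem 3.3 therefore applies to the vector decoded from the original profile. For some $\eta>0$ depending on the baseline, finding an $(\eta/N)$-BNE is PPAD-hard. Given PCP for PPAD, so is finding an $\eta$-BNE. ∎
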